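\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{url}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rd}{R_{\mathrm{dir}}}
\newcommand{\E}{\mathbb E}

\title{What Truth-telling Reservations Are Worth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A provider can post one price per period, or he can sell truth-telling
reservations. We ask how much more the reservations can earn. The
provider has no marginal cost or capacity limit. The users are
risk-neutral, with private values and private probabilities of need,
each probability being at least $\epsilon$. With two periods and
guaranteed service, the largest revenue ratio over all populations is
exactly $1+\frac14\ln(1/\epsilon)$. Randomized service does not improve
the coefficient $\frac14$ as $\epsilon\to0$, but additional periods do.
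For deterministic mechanisms with four or more periods, and users who
must cover their need once they participate, the supremum of the ratio
is exactly $1+\ln(1/\epsilon)$. If users can instead walk away, and the
number of periods is unrestricted, the coefficient lies between
$\frac12$ and $1$.
\end{abstract}

\section{Introduction}

Customers for computing time, bandwidth or hotel rooms often have to
plan before they know whether they will need the resource. The simplest
way to serve them is direct selling, with a low price for buying early
and a higher one for buying on the spot. A provider who replaces these
two numbers with a menu of contracts would like to know how much the
added complication can bring him.

Wu, Zhang and Huberman \cite{wzh} designed a menu of options under
which each user reports his true probability of need, and a version in
which the report can be revised. They compared the two period menu with
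direct selling on nine uniform populations. The revenues were similar,
except that options did better when the need was rare. This suggests a
question. Over all menus and all populations, how large can the
advantage of reservations be, and how does it depend on the rarity of
the need?

Menus of options are a case of the sequential screening of Courty and
Li \cite{courty}, which Akan, Ata and Dana \cite{akan} extended to
buyers who learn at different times. Alaei et al.\ \cite{alaei}
characterize and compute optimal deterministic menus. For general
sequential screening, menus of bounded size can lose an arbitrarily
large factor \cite{refunds}. Randomization can gain an unbounded factor
in other multidimensional and dynamic problems
\cite{briest, papadimitriou}. Logarithmic guarantees for simple prices
usually come from rescaling the prices at random \cite{chawla, eren}.
With $L=\ln(1/\epsilon)$, that method bounds our ratio by $1+L$. It
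uses only the spot price, however, and we know of no earlier work that
determines the ratio against a provider who posts all his prices
together.

This paper determines that ratio for two periods, where it is $1+L/4$.
The proof writes every menu as a mixture of direct sales, and the worst
case is a menu whose price-premium curve is a hyperbola. We also show
that no two period mechanism with nonnegative payments, even a
randomized one, has a ratio above $(\frac14+o(1))L$.

We then let the users learn over several periods, while direct selling
receives one price for each period. Among deterministic mechanisms, and
for users who must cover their need, the bound $1+L$ becomes exact at
four periods. With three periods, or with users who can walk away and
sufficiently many periods, we prove a lower bound of at least $L/2$.
In these last two cases we do not determine the exact ratio.

Finally we return to the quadratic two period contract of \cite{wzh},
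and show that on no population does it beat direct selling by more than
a factor $2\ln2$.

\section{The Two Period Model}

A risk-neutral user will need one unit in period 2 with probability
$p\in[\epsilon,1]$, where $0<\epsilon<1$. Having this need covered is
worth $v\ge0$ to him in period 1. A \emph{population} is any
distribution of $(v,p)$. The provider knows the population but not the
individual users. As in \cite[Section 4]{wzh}, he has no marginal cost
or capacity limit and maximizes revenue. Throughout, payments are
nonnegative, users are assumed to have best responses, ties are broken
in the provider's favor, and $L=\ln(1/\epsilon)$.

A \emph{contract} charges $f$ if the user claims the unit and $g$ if he
does not. We require $f\ge g\ge0$, so that false claims do not pay. It
is an option with premium $g$ and exercise price $f-g$. A \emph{menu}
is a set of contracts, and its expected cost to the user is
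\begin{equation}
w(p)=\inf_{(f,g)}\,[\,pf+(1-p)g\,].
\end{equation}
This function is nonnegative, nondecreasing and concave, so $w(p)/p$ is
nonincreasing. Conversely, the tangents of any such function,
\begin{equation}\label{eq:tangent}
f(q)=w(q)+(1-q)w'(q),\qquad g(q)=w(q)-qw'(q),
\end{equation}
form a menu in which it is optimal to report $q=p$ \cite{savage}. The
revenue is
\[
R(w)=\E\,[\,w(p)\,I(v\ge w(p))\,],
\]
where $I$ is the indicator function.

Direct selling, with advance price $C_1$ and spot price $C_2$, is the
menu with cost $\min(C_1,C_2p)$. We write $\Rd$ for the supremum of its
revenue over all prices, and assume $0<\Rd<\infty$.

\subsection{Menus as mixtures of direct sales}

Suppose that $w$ is not identically zero, that $w(0)=0$, and that the
right derivative $w'$ is finite at $0$. Define a measure $\mu$ on
$(0,1]$ by $\mu((q,1])=w'(q)$ for $0\le q<1$. Then
\begin{equation}\label{eq:mix}
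w(p)=\int\min(p,q)\,\mu(dq).
\end{equation}
This is Schervish's representation of a scoring rule by threshold rules
\cite{schervish}. Here each threshold rule is a direct sale, and it can
be rescaled to touch $w$ from below. The total weight of the rescaled
mixture depends only on the elasticity $\eta(q)=qw'(q)/w(q)\in[0,1]$.

\begin{lemma}\label{lm:mix}
For such a menu and every population, $R(w)\le M(w)\,\Rd$, where
\begin{equation}\label{eq:M}
M(w)=\int\frac{q}{w(q)}\,\mu(dq)
=1+\int_0^1\eta(q)(1-\eta(q))\,\frac{dq}{q}.
\end{equation}
\end{lemma}
\begin{proof}
The prices $C_1=w(q)$ and $C_2=w(q)/q$ have cost
$d_q(p)=\frac{w(q)}q\min(p,q)$. We have $d_q(p)\le w(p)$, by concavity
for $p\le q$ and by monotonicity for $p\ge q$. So a user who buys under
$w$ buys under every $d_q$, and Eq.~(\ref{eq:mix}) gives
\[
w(p)I(v\ge w(p))\le\int\frac{q}{w(q)}\,d_q(p)I(v\ge d_q(p))\,\mu(dq).
\]
Taking expectations proves the inequality. The function
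$\phi(q)=q/w(q)$ is nondecreasing and locally Lipschitz on $(0,1]$,
with $\phi(0+)=1/w'(0)$ and $\phi'=(1-\eta)/w$. By Fubini's theorem,
\[
\int\phi\,d\mu=\phi(0+)w'(0)+\int_0^1\phi'(q)w'(q)\,dq,
\]
which is the second expression in Eq.~(\ref{eq:M}).
\end{proof}

\subsection{The square root menu}

The integrand in Eq.~(\ref{eq:M}) vanishes for an advance price
($\eta=0$) and for a spot price ($\eta=1$). It is largest at
$\eta=\frac12$, that is, for $w(p)=\sqrt p$. The corresponding options
have premium $\sqrt q/2$ and exercise price $1/(2\sqrt q)$, so the
product of the two is constant.

\begin{theorem}\label{th:two}
For every population with $p\in[\epsilon,1]$ and every menu,
\[
R(w)\le\Big(1+\frac L4\Big)\Rd .
\]
For every $\epsilon$ there is a population on which $w(p)=\sqrt p$
attains equality.
\end{theorem}
\begin{proof}
We may assume $w(\epsilon)>0$, since otherwise $R(w)=0$. Replace $w$ on
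$[0,\epsilon]$ by $w(\epsilon)p/\epsilon$. This preserves concavity and
revenue, and makes $\eta=1$ below $\epsilon$. The bound follows from
Lemma~\ref{lm:mix} and $\eta(1-\eta)\le\frac14$.

For equality, give each user the value $v=\sqrt p$. Let $p$ follow the
measure $\nu$ with density $\frac14p^{-3/2}$ on $(\epsilon,1)$, an atom
$1/(2\sqrt\epsilon)$ at $\epsilon$, and an atom $\frac12$ at $1$.
Normalizing $\nu$ does not affect the ratio.\footnote{In the variable
$\frac12\ln p$, the measure $\sqrt p\,d\nu$ is the weight measure of an
interval from the theory of magnitude \cite{willerton}.} The square
root menu earns $\int\sqrt p\,d\nu=1+L/4$. For $\epsilon\le q<1$,
\begin{equation}\label{eq:halves}
\nu((q,1])=\frac1{2\sqrt q},\qquad
\int_{[\epsilon,q]}p\,d\nu=\frac{\sqrt q}2 .
\end{equation}
In particular $\nu$ has mass $1/\sqrt\epsilon$, and $\int p\,d\nu=1$.

Now fix $C_1$ and $C_2$. If $C_1\le\sqrt\epsilon$, nobody pays more
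than $\sqrt\epsilon$, so the revenue is at most $1$. If $C_2\le1$,
nobody expects to pay more than $p$, and the same holds. Otherwise the
advance buyers have $p\ge C_1^2>\epsilon$ and the spot buyers have
$p\le C_2^{-2}<1$. By Eq.~(\ref{eq:halves}) each group pays at most
$\frac12$. Hence $\Rd\le1$.
\end{proof}

\noindent\underline{Remark:} Multiplying all probabilities by a
constant preserves both classes of cost functions. Hence for
$p\in[a,b]$ the exact ratio is $1+\frac14\ln(b/a)$.

\subsection{Randomized service}

The provider might also sell standby contracts $(x,f,g)$, which honor a
claim only with probability $x$. Such a contract gives utility
$xv-pf-(1-p)g$. A \emph{randomized menu} is a set of these contracts
with $f\ge g\ge0$, including $(0,0,0)$.

This describes every two period mechanism in which payments are
nonnegative and need cannot be verified. Indeed, each strategy
determines a probability of service given need, and expected payments
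$f$ and $g$ with and without need. Strategies with $g>f$ can be
discarded, because a user without need can act as though he had one.

\begin{example}
Three users have $(v,p)=(4,1)$, two have $(3,\frac34)$, and six have
$(6,\frac34)$. The provider offers $(1,4,4)$ and $(\frac23,\frac83,0)$.
\end{example}

The two users of value $3$ take the standby contract, the others pay
$4$, and the total is $40$. A menu with $w(1)\le4$ has $w(\frac34)\le4$
and earns at most $12+24=36$. A menu with $w(1)>4$ also earns at most
$36$. The gain comes from splitting one price into a lottery over two,
as in the FedEx problem \cite{fiat}. Since
$\frac{10}9>1+\frac14\ln\frac43$, the bound of Theorem~\ref{th:two}
fails for randomized menus. Its leading term nevertheless remains
correct.

\begin{theorem}\label{th:random}
Over all populations with $p\in[\epsilon,1]$ and all randomized menus,
the supremum of the ratio of revenue to $\Rd$ is
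$L/4+O(\sqrt{L\ln L})$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{th:two}. For the upper bound, combine
Lemmas \ref{lm:level} and \ref{lm:band} in the Appendix, with $L\ge3$,
$d=\ln L$ and $h=\sqrt{L\ln L}$.
\end{proof}

\section{Multi Period Reservations}

Additional periods help both selling methods. Direct selling gains more
prices, while a reservation can distinguish users by the way they
learn. We show that in the worst case the second effect is the larger.

\subsection{The information structure}

There are now $m$ periods. Each user has a private finite tree of
signals, and observes one signal in each of the periods $2,\dots,m$. By
period $m$ he knows whether he needs the unit. His initial probability
of need is $p\in[\epsilon,1]$. Later probabilities are unrestricted.

In period 1 he decides whether to participate. If he does not, his
utility is zero. If he does, it is
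\begin{equation}\label{eq:utility}
u=v-\E[\text{payment}]-y\Pr(\text{he has a need that goes unmet}),
\end{equation}
where $v/p\le y\le\infty$. We call him \emph{committed} if $y=\infty$.
Such a user must cover his need, as in \cite[Section 3]{wzh}, and he
participates when the least expected cost of doing so is at most $v$.
We call him \emph{flexible} if $y=v/p$. Such a user values a needed
unit at $y$ and can walk away from it.

In a \emph{deterministic mechanism} the user sends a message in each
period. His messages determine a nonnegative total payment and whether
he receives the unit. Direct selling lets him buy in any period $t$ at
price $C_t$. We may assume $C_1\le\dots\le C_m$, since he can always
wait for a lower price.

Let $\Gamma_m$ be the supremum, over populations and deterministic
mechanisms, of the ratio of revenue to $\Rd$. For $m=2$ these
mechanisms amount to menus and $y$ plays no role, so $\Gamma_2=1+L/4$.

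\subsection{Four or more periods}

Our lower bounds use the usual discrete equal revenue distribution. For
$H>1$, let
\begin{equation}\label{eq:list}
z_i=\min\Big(H,\frac{n}{n+1-i}\Big),\qquad i=1,\dots,n.
\end{equation}
If these values are equally likely, no posted price earns more than
$1$, while their mean $\bar z$ tends to $1+\ln H$ as $n\to\infty$.

\begin{theorem}\label{th:multi}
For every $m$, $\Gamma_m\le1+L$. For $m\ge4$, $\Gamma_m=1+L$, even if
all users are committed and have $p=\epsilon$.
\end{theorem}
\begin{proof}
Let $P$ be the infimum of the payments over the message sequences that
deliver a unit. Consider a user with expected payment $t>0$, and let
$s\le p$ be the probability that he needs the unit and receives it. By
Eq.~(\ref{eq:utility}), $0\le u\le vs/p-t$. Thus $s>0$ and
$Ps\le t\le vs/p$, which gives $v/p\ge P$ and $t\le v$. He could also
ignore his signals and secure the unit at a cost arbitrarily close to
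$P$, so $t\le P$. Hence every user satisfies
\[
t\le p\,\min(v/p,\,P/\epsilon)\,I(v/p\ge P).
\]
If the revenue is positive then $0<P<\infty$. Apply
Lemma~\ref{lm:price} in the Appendix to $\min(v/p,P/\epsilon)$,
weighting the users by $pI(v/p\ge P)$. It gives a price $z$ for which
$z\,\E[pI(v\ge pz)]$ is at least the revenue divided by $1+L$. Direct
selling earns this amount with $C_1=\dots=C_m=z$.

For the lower bound it suffices to take $m=4$, since later periods
without news change nothing. Take $H=1/\epsilon$ in
Eq.~(\ref{eq:list}). There are $N=nB$ equally likely committed users,
numbered in $B$ consecutive blocks. In each block the values are
$\epsilon z_1,\dots,\epsilon z_n$. Thus user $j$ has a value
$v_j\in[\epsilon,1]$.

Each user needs the unit with probability $\epsilon$. If he does, he
receives notice of it in period 2, 3 or 4, and he receives no other
signal. For user $j$, notice arrives after period 2 with probability
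$a_j$ and after period 3 with probability $b_j$, where
\[
a_j=\delta^{2(N+1-j)},\qquad b_j=\delta^{2(N+j)},\qquad
0<\delta<\epsilon .
\]
A pure strategy that ever buys without notice ends up buying with
probability one. Among the other strategies it is best to buy as soon
as notice arrives. So nondecreasing prices cost user $j$
\begin{equation}\label{eq:cost}
c_j=\min\{C_1,\ \epsilon C_2+a_j(C_3-C_2)+b_j(C_4-C_3)\}.
\end{equation}

Call $(1,1,\delta/a_j,\delta/b_j)$ the $j$th price schedule. It costs
user $j$ between $\epsilon$ and $\epsilon+2\delta$. It costs every
other user $i$ exactly $1$, because the second term in
Eq.~(\ref{eq:cost}) is at least $a_iC_3\ge1/\delta$ for $i>j$, and at
least $b_iC_4\ge1/\delta$ for $i<j$.

Let $\kappa=\epsilon/(\epsilon+2\delta)$. The mechanism asks the user
to choose $j$ in period 1, and then offers him schedule $j$ multiplied
by $\kappa v_j/\epsilon$. His own schedule costs user $j$ between
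$\kappa v_j$ and $v_j$. Any other costs him at least
$\kappa\ge\kappa v_j$. The revenue is therefore at least
$\kappa\epsilon\bar z$.

Under direct selling, the second term in Eq.~(\ref{eq:cost}) is convex
in $j$. Hence $\min(1,c_j)$ is first nonincreasing and then
nondecreasing, and its total variation is at most $2$. Suppose it
ranges from $c^-$ to $c^+$ within a block. That block pays at most
$\epsilon+(c^+-c^-)$ per user, since the posted price $c^-$ earns at
most $\epsilon$. Averaging over the blocks gives
$\Rd\le\epsilon+2/B$. Now take $n$ and $B$ large and $\delta$ small.
\end{proof}

\subsection{Three period options}

The mechanism just described asks for more than a probability. The
three period contract of \cite{wzh} asks only for reports $q_1$ and
$q_2$, and swaps a share $\beta\in(0,1)$ of the $q_1$-option for a
$q_2$-option. It can be built on any menu through
Eq.~(\ref{eq:tangent}). Truthful reports are then optimal for a
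committed user, and his cost is
\begin{equation}\label{eq:swap}
(1-\beta)\,w(p)+\beta\,\E\,w(p_2),
\end{equation}
where $p_2$ is his probability of need in period 2. This one revision
already doubles the coefficient of $L$.

\begin{theorem}\label{th:three}
$\Gamma_3\ge(1+L)/2$, even if the mechanism is a swap contract and the
users are committed, with two possible states in period 2.
\end{theorem}
\begin{proof}
Let $\delta\to0$ and then $n\to\infty$ in Lemma~\ref{lm:swap} in the
Appendix.
\end{proof}

\subsection{Users who can walk away}

Both constructions rely on very high charges for very unlikely late
needs, which a flexible user would refuse to pay. With enough periods,
the coefficient doubles without such charges.

\begin{theorem}\label{th:flex}
Suppose all users are flexible and have $p\in[\epsilon,1]$. The
supremum of the ratio over all $m$, all populations and all
deterministic mechanisms lies between
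\[
1+\ln\frac{1+\epsilon^{-1/2}}2\quad\text{and}\quad 1+L .
\]
The lower bound exceeds both $1+L/4$ and $L/2$.
\end{theorem}
\begin{proof}
The bounds are Lemma~\ref{lm:flex} in the Appendix and
Theorem~\ref{th:multi}. The lower bound equals $1+L/4+\ln\cosh(L/4)$,
which is greater than $L/2+1-\ln2$.
\end{proof}

\section{Behavior of the Mechanisms}

\subsection{The quadratic contract}

The two period menus of \cite{wzh} are the multiples of
$w(p)=(1+\frac k2)p-\frac k2p^2$, with $1\le k\le2$. Here $\mu$ has
density $k$ and an atom $1-k/2$ at $1$. Since $M$ is unchanged by
scaling, Lemma~\ref{lm:mix} gives, for every population and whatever
$\epsilon$ is,
\begin{equation}
\frac{R(w)}{\Rd}\le1-\frac k2+2\ln\Big(1+\frac k2\Big)
\le2\ln2\approx1.39 .
\end{equation}
The quadratic form therefore cannot realize the growing advantage that
rare needs make possible.

Table 2 of \cite{wzh} contains ratios as large as
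$0.141/0.087\approx1.62$. The explanation is that direct selling is
restricted there to $C_2\le1$. This restriction loses revenue, because
a user accepts the spot price when $C_2p\le v$, which is possible for
$C_2>1$.

In fact direct selling is optimal whenever $v$ is independent of $p$.
For a single risk-neutral buyer of a single item, no incentive
compatible and individually rational mechanism earns more than the best
posted price \cite{myerson, riley}. So a provider could not beat the
best advance price even if he observed $p$. On all nine populations of
\cite{wzh}, the advance price $\frac12$ with a prohibitive spot price
earns the optimal revenue $\frac14$. By the same argument a spot price
is optimal whenever $v/p$ is independent of $p$. The population of
Theorem~\ref{th:two}, with $v=\sqrt p$, lies between these two cases.

\subsection{Rare needs}

Table~\ref{tb:ratios} evaluates the bounds. If no user has a
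probability below one percent, two posted prices always earn at least
$46\%$ of the revenue of any two period menu. With four periods and
committed users, four posted prices may earn less than $18\%$ of the
revenue of the best mechanism.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\epsilon$ & two periods & many periods, flexible
& $m\ge4$, committed\\
\hline
$0.1$ & 1.58 & $\ge1.73$ & 3.30\\
$0.01$ & 2.15 & $\ge2.70$ & 5.61\\
$0.001$ & 2.73 & $\ge3.79$ & 7.91\\
\hline
\end{tabular}
\caption{\label{tb:ratios}Worst-case revenue ratio of deterministic
mechanisms to direct selling.}
\end{table}

\section{Conclusion}

We measured the advantage of reservations over direct selling for a
provider without marginal costs or capacity limits. With two periods
and guaranteed service its largest value is $1+L/4$, and randomized
service leaves the leading term unchanged. With four or more periods
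and committed users, the supremum for deterministic mechanisms is
$1+L$.

Three quantities remain undetermined: the exact ratio for three
periods, the exact ratio for flexible users with more than two periods,
and the lower order term for randomized service. Our comparison also
leaves out the value of the demand forecast that reservations supply,
which matters once capacity is costly.

\section*{Appendix}

The first lemma is standard (see e.g.\ \cite{eren}).

\begin{lemma}\label{lm:price}
Let $\nu$ be a finite measure on $[a,b]$, with $a>0$. Some $z\in[a,b]$
satisfies $z\,\nu([z,b])\ge\int s\,\nu(ds)\,/\,(1+\ln(b/a))$.
\end{lemma}
\begin{proof}
The function $z\,\nu([z,b])$ is upper semicontinuous, so it attains a
maximum $r$. Then
$\int s\,d\nu=a\,\nu([a,b])+\int_a^b\nu([z,b])\,dz\le r+r\ln(b/a)$.
\end{proof}

For a menu $w$ and $d>0$, let
\[
V_d(w)=\E\,[\,v\,I(v\le w(p)\le e^dv)\,]
\]
be the total value of the users in a band below the graph of $w$.

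\begin{lemma}\label{lm:level}
The revenue $R$ of any randomized menu satisfies
$(1-e^{-d})R\le\sup_wV_d(w)$.
\end{lemma}
\begin{proof}
For $0<\lambda<1$ define
\[
w_\lambda(p)=\inf_{(x,f,g):\,x>\lambda}\frac{pf+(1-p)g}{x-\lambda},
\]
where the infimum is over the contracts offered. This is the cost of a
menu, unless no contract has $x>\lambda$, in which case it is infinite
and its band is empty.

Suppose user $(v,p)$ chooses service probability $x^*$ and expects to
pay $t>0$. His utility is $\lambda_0v$, where
$\lambda_0=x^*-t/v\ge0$. Every contract thus satisfies
$pf+(1-p)g\ge v(x-\lambda_0)$, so $w_\lambda(p)\ge v$ for
$\lambda>\lambda_0$. His own contract shows that $w_\lambda(p)\le e^dv$
for $\lambda\le x^*-e^{-d}t/v$. Hence he lies in the band of
$w_\lambda$ for an interval of $\lambda$ of length $(1-e^{-d})t/v$.
Multiplying by $v$ and taking expectations gives
$(1-e^{-d})R\le\int_0^1V_d(w_\lambda)\,d\lambda$.
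\end{proof}

\begin{lemma}\label{lm:band}
For every menu $w$ and all $h\ge d>0$,
\[
V_d(w)\le\Big(\frac L4+\frac{(d+1)L}{4h}+2h+\frac52(d+1)\Big)\Rd .
\]
\end{lemma}
\begin{proof}
We may assume $w>0$ on $[\epsilon,1]$, where it is continuous. Choose
points $\epsilon=q_0<\dots<q_n=1$ successively, as follows. Put
\[
X_i=\ln\frac{w(q_i)}{w(q_{i-1})},\qquad
Y_i=\ln\frac{w(q_{i-1})/q_{i-1}}{w(q_i)/q_i},
\]
and let $q_i$ be the first point at which $\min(X_i,Y_i)=h$, or $1$ if
there is none. Both quantities are nonnegative and
$\sum(X_i+Y_i)=L$, so $n\le1+L/(2h)$.

Let group $i$ consist of the users in the band with
$p\in[q_{i-1},q_i)$, the last interval being closed. Let $V_i$ be their
contribution to $V_d(w)$. In this group,
\begin{equation}\label{eq:ranges}
e^{-d}w(q_{i-1})\le v\le w(q_i),\qquad
e^{-d}\frac{w(q_i)}{q_i}\le\frac vp\le\frac{w(q_{i-1})}{q_{i-1}}.
\end{equation}
Write $X_i'=X_i+d+1$ and $Y_i'=Y_i+d+1$. By Lemma~\ref{lm:price}, some
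advance price $a_i$ in the first range, offered alone, earns
$A_i\ge V_i/X_i'$ from the group. Weighting the users by $p$, we also
find a spot price $s_i$ in the second range that alone earns
$S_i\ge V_i/Y_i'$ from it. Both $A_i$ and $S_i$ are at most $\Rd$, and
\begin{equation}\label{eq:harmonic}
V_i\le G_i(A_i+S_i),\qquad
G_i=\frac{X_i'Y_i'}{X_i'+Y_i'}
\le\min\Big(\frac{X_i'+Y_i'}4,\ h+d+1\Big).
\end{equation}

Now post $s_i$ and $a_j$ together, where $j\ge i+2$. Since
$X_{i+1},Y_{i+1}\ge d$, Eq.~(\ref{eq:ranges}) gives $a_j\ge w(q_i)$ and
$s_i\ge w(q_{j-1})/q_{j-1}$. So $a_j$ is at least every $v$ in group
$i$, and $s_i$ is at least every $v/p$ in group $j$. Neither price
reduces what the other collects from its own group. Hence
$S_i+A_j\le\Rd$.

Put $\theta_i=\max(S_1,\dots,S_i)$ and $\theta_0=\theta_{-1}=0$. Then
$A_i+S_i\le\Rd+(\theta_i-\theta_{i-2})$. The terms in parentheses are
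nonnegative and sum to at most $2\Rd$. Summing
Eq.~(\ref{eq:harmonic}) gives
\[
V_d(w)\le\frac{L+2n(d+1)}4\,\Rd+2(h+d+1)\Rd ,
\]
and the bound on $n$ completes the proof.
\end{proof}

\begin{lemma}\label{lm:swap}
Take $H=1/\epsilon$ and $n\ge H$ in Eq.~(\ref{eq:list}). For
$0<\delta<\epsilon$ there are a three period population of committed
users with two states and a swap contract, such that
$\Rd\le2\epsilon+\delta+1/n$ and the contract's revenue tends to
$\epsilon\bar z$ as $\delta\to0$.
\end{lemma}
\begin{proof}
There are $n$ equally likely users, with values $v_j=\epsilon z_j$. Put
$q_j=\delta^{n+1-j}$ and $\pi_j=(1-\epsilon)/(1-q_j)$. User $j$ has
$p_2=q_j$ with probability $\pi_j$ and $p_2=1$ otherwise, so that
$p=\epsilon$. With $\omega_0=0$ and
$\omega_j=(v_j-\epsilon)/(1-\epsilon)$, let
\[
w(p)=\sum_{j=1}^n(\omega_j-\omega_{j-1})\min(1,p/q_j),\qquad
\beta=1-\delta .
\]
Then $w(1)=1$ and $\omega_j\le w(q_j)\le\omega_j+\delta$. The cost in
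Eq.~(\ref{eq:swap}) therefore tends to
$\epsilon+(1-\epsilon)\omega_j=v_j$. After scaling $w$ by a factor
tending to $1$, everyone participates and the revenue tends to
$\epsilon\bar z$.

Direct selling costs user $j$ the amount
$\min(C_1,\epsilon C_2+D_j)$, where $D_j=\pi_jq_j(C_3-C_2)$. Since
$D_j\le\delta D_{j+1}$, at most one user has $\delta<D_j\le1$, and he
contributes at most $1/n$. The users with $D_j>1$ pay $C_1$ or nothing,
and contribute at most $\epsilon$. The users with $D_j\le\delta$ face
the common price $\min(C_1,\epsilon C_2)$ plus at most $\delta$, and
contribute at most $\epsilon+\delta$.
\end{proof}

\begin{lemma}\label{lm:flex}
Let $H_0=(1+\epsilon^{-1/2})/2$. With sufficiently many periods, there
are deterministic mechanisms and populations of flexible users with
$p=\epsilon$ whose ratio exceeds any given number below $1+\ln H_0$.
\end{lemma}
\begin{proof}
Put $r=\sqrt\epsilon$. Let $Q$ be a large prime, $K=Q^2$ and $m=2K+2$.
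A user needs the unit if he passes two independent tests, each with
probability $r$. Under \emph{timetable} $k\in\{1,\dots,K\}$ he learns
the first result in period $2+k$ and the second in period $2K+3-k$.

\emph{Plan} $k$ at scale $s$ delivers the unit if the user pays two
nonrefundable installments, $sr/2$ in period $2+k$ and $s/2$ in period
$2K+3-k$. With timetable $k$, covering the need through this plan costs
$s\epsilon$. With timetable $l>k$, the first installment falls due
before either result and the second after both. With $l<k$, both fall
due between the results. In either case covering the need costs
$s(r+\epsilon)/2=s\epsilon H_0$. Given the timetable, only one history
leads to a need, so a pure strategy covers it always or never.

Fix a small $\delta>0$ and take $H=(1-\delta)H_0>1$ in
Eq.~(\ref{eq:list}). Identify the timetables with the points of the
plane $\mathbb F_Q^2$. Assign to each $i\le n$ its own
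$J=\lfloor Q/n\rfloor$ parallel classes of lines. For each line $A$
assigned to $i$ there is one flexible user, with $y=z_i$, and all users
are equally likely. In period 2 this user learns his timetable, which
is a uniformly random point of $A$.

The mechanism asks for an assigned line in period 1 and a point $k$ on
it in period 2. If the line is assigned to $j$, it offers plan $k$ at
scale $(1-\delta)z_j$. Answering truthfully gives utility
$\epsilon\delta y\ge\epsilon\delta$. A plan that differs from the true
timetable gives no positive utility, since covering the need costs at
least $\epsilon H\ge\epsilon y$. Two lines share at most one point, so
naming a false line gives at most $\epsilon H/Q$. For $Q>H/\delta$ all
users are truthful, and the revenue is $(1-\delta)\epsilon\bar z$.

Now fix direct prices, and measure utilities and payments in units of
$\epsilon$. Let $U_i(k)\in[0,H]$ be the best utility of a user with
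$y=z_i$ and timetable $k$ who did not buy in period 1. If his timetable
is uniform on a set $A$, his best utility overall is
\[
\Phi_i(A)=\max\Big(z_i-\frac{C_1}\epsilon,\
\frac1{|A|}\sum_{k\in A}U_i(k)\Big).
\]
The lines through a random point in two different directions are
independent. Hence the conditional expectations of $U_i-\E U_i$, given
these lines, are orthogonal. By Bessel's inequality their variances,
summed over all directions, are at most $H^2$. It follows that for
every $j$, the average of $\Phi_i$ over the lines assigned to $j$ is
within $H/\sqrt J$ of $\Phi_i(\mathbb F_Q^2)$.

Among the users assigned to $j$, let $x_j$ be the average probability
of service given need, and $t_j$ the average payment. Then $x_jz_i-t_j$
is at most the average of $\Phi_i$ over their lines, with equality for
$j=i$. Therefore
\[
x_iz_i-t_i\ge\max\big(0,\ x_jz_i-t_j-2H/\sqrt J\big)
\quad\text{for all } i,j.
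\]
The pairs $(x_i,t_i)$ lie in $[0,1]\times[0,H]$. Let $Q\to\infty$, with
any choice of prices for each $Q$. Every limit point of these pairs is
an incentive compatible and individually rational mechanism for one
item and the values $z_1,\dots,z_n$. By the posted price theorem quoted
in Section 4, it earns at most $1$. Thus
$\limsup_{Q\to\infty}\Rd\le\epsilon$ in the original units. Taking $n$
large and $\delta$ small completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{akan}M. Akan, B. Ata, and J. D. Dana, Revenue Management by
Sequential Screening, \emph{Journal of Economic Theory} 159: 728--774
(2015).

\bibitem{alaei}S. Alaei, S. Chawla, Z. Huang, A. Makhdoumi, and
A. Malekian, Deterministic Refund Mechanisms, arXiv:2507.04148 (2025).

\bibitem{briest}P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg,
Pricing Randomized Allocations, arXiv:0904.2400 (2009).

\bibitem{chawla}S. Chawla, Y. Teng, and C. Tzamos, Buy-Many Mechanisms
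Are Not Much Better than Item Pricing, \emph{ACM Conference on
Economics and Computation} (2019).

\bibitem{refunds}The Computational Complexity of Computing Refunds,
abstract at \url{https://icml.cc/virtual/2026/78777} (2026).

\bibitem{courty}P. Courty and H. Li, Sequential Screening, \emph{Review
of Economic Studies} 67: 697--717 (2000).

\bibitem{eren}S. Eren and C. Maglaras, Monopoly Pricing with Limited
Demand Information, \emph{Journal of Revenue and Pricing Management}
9: 23--48 (2010).

\bibitem{fiat}A. Fiat, K. Goldner, A. R. Karlin, and E. Koutsoupias,
The FedEx Problem, \emph{ACM Conference on Economics and Computation}
(2016).

\bibitem{myerson}R. B. Myerson, Optimal Auction Design,
\emph{Mathematics of Operations Research} 6: 58--73 (1981).

\bibitem{papadimitriou}C. Papadimitriou, G. Pierrakos, C.-A. Psomas,
and A. Rubinstein, On the Complexity of Dynamic Mechanism Design,
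arXiv:1407.5373 (2014).

\bibitem{riley}J. Riley and R. Zeckhauser, Optimal Selling Strategies:
When to Haggle, When to Hold Firm, \emph{Quarterly Journal of
Economics} 98: 267--289 (1983).

\bibitem{savage}L. J. Savage, Elicitation of Personal Probabilities and
Expectations, \emph{Journal of the American Statistical Association}
66: 783--801 (1971).

\bibitem{schervish}M. J. Schervish, A General Method for Comparing
Probability Assessors, \emph{Annals of Statistics} 17: 1856--1879
(1989).

\bibitem{willerton}S. Willerton, On the Magnitude of Spheres, Surfaces
and Other Homogeneous Spaces, \emph{Geometriae Dedicata} 168: 291--310
(2014).

\bibitem{wzh}F. Wu, L. Zhang, and B. A. Huberman, Truth-telling
Reservations, arXiv:cs/0508028 (2005).

\end{thebibliography}
\end{document}
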